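# When Are Shared Proxy Bases Optimal for Toeplitz Matrices Generated by Univalent Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $n\times n$ Toeplitz matrix with off-diagonal entries $f(|i-j|)$, where $f$ is univalent on the disk with diameter $[0,n]$. Lepilov and Xia compress its hierarchically semiseparable (HSS) blocks using proxy point bases that do not depend on $f$. We ask what this independence costs. We measure accuracy block by block in the relative 2-norm, and we let $n\to\infty$ through powers of two and $\epsilon\to0$, with $\log\log(1/\epsilon)=o(\log n)$. The smallest bases that serve every $f$ then have $(4/\pi^2+o(1))\log n\log(1/\epsilon)$ columns. The worst-case numerical HSS rank of a single matrix is asymptotic to this number if and only if $\epsilon$ decays faster than every power of $n$. If $\epsilon\ge n^{-\tau}$ for a fixed $\tau$, every univalent $f$ has a rank that is smaller by a constant factor depending on $\tau$. This saving comes from an area estimate and does not follow from growth bounds alone.

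**Key words.** proxy point method, Toeplitz matrix, univalent function, numerical rank, HSS matrix

**AMS subject classifications.** 65F55, 15B05, 30C55, 41A46

## 1. Introduction

An analytic low-rank approximation can often be built without looking at the matrix. Its basis depends only on the points and on a region where the kernel is analytic. This makes proxy point methods such as [10] fast, but it also means that one basis must serve a whole class of kernels.

Lepilov and Xia [5] exploit this feature for Toeplitz matrices generated by a univalent function $f$. Their HSS construction uses one basis per level, the same for every $f$. For a fixed tolerance, they assume that the numerical HSS rank is $O(\log n)$ and note that their analysis gives $O(\log^2n)$. We ask whether a shared basis can be as small as the worst-case rank of the individual matrices that it compresses.

The best rank bounds for related matrices come from rational approximation. Beckermann and Townsend [2] obtain $O(\log n\log(1/\epsilon))$ for real positive definite Hankel matrices. Beckermann, Kressner, and Wilber [1] obtain the same order for off-diagonal blocks of Fourier-transformed Toeplitz matrices. Closest to our upper bound is the work of Webb [8], who treats general analytic kernels by rational interpolation with a kernel-independent basis. Widom [9] found the asymptotic number of eigenvalues of the Hilbert matrix above a fixed threshold. None of these results determines the best shared basis for the univalent class or compares it with bases adapted to $f$.

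We find the optimal size of a shared basis to leading order, in the regime (1.1) below. It is twice the numerical HSS rank of the Cauchy block considered in Section 3.3. We then show that the comparison with adapted bases has a threshold. The relative saving from adapting to $f$ is, in the worst case, of order $\min\{1,\log n/\log(1/\epsilon)\}$, up to a term that tends to zero. We also prove a nonasymptotic bound that confirms the rank assumption of [5].

The saving arises as follows. Products of the singular values of a block obey a stronger bound than individual singular values do, a phenomenon familiar from Parfenov's work on rational approximation [7]. A block can therefore have maximal numerical rank only if few of its singular values are large. Maximal rank also requires $f$ to be large at nearly every scale. Our main estimate shows that a univalent function of this size must have many large singular values.

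Section 2 states the main theorem and reduces it to Hankel matrices. Section 3 determines the size of a shared basis, Section 4 proves the saving, and Section 5 discusses the scope of the results. We use the following notation.

- $\mathcal B(c,r)$ is the open disk with center $c$ and radius $r$, and $[i:j]=\{i,\dots,j\}$.
- $\|A\|$ is the 2-norm and $\sigma_j(A)$ is the $j$th singular value. We write $N(A,t)=\#\{j:\sigma_j(A)>e^{-t}\}$ and $\operatorname{rank}_\epsilon A=\#\{j:\sigma_j(A)>\epsilon\|A\|\}$.
- $C$ and $c$ are positive constants that may change between occurrences. They are absolute unless a subscript names a parameter. The symbol $\asymp$ means equality up to such constants.
- $n$ is a power of two, $L=\log n$, and $E=\log(1/\epsilon)$. Asymptotic statements refer to the regime
$$n\to\infty,\qquad E\to\infty,\qquad \log E=o(L).\tag{1.1}$$

## 2. HSS blocks generated by univalent functions

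### 2.1. Adapted and shared bases

Let $\mathcal U_n$ be the set of univalent functions on $\Omega=\mathcal B(n/2,n/2)$. An HSS index set is an interval $\mathbf i=[a+1:a+m]\subset[1:n]$, where $m\le n/2$ is a power of two and $m$ divides $a$. Its block row is
$$T_f^{\mathbf i}=\big(f(|i-j|)\big)_{i\in\mathbf i,\ j\in[1:n]\setminus\mathbf i}.$$
The block columns are the transposes of the block rows. The worst-case numerical HSS rank is
$$R(n,\epsilon)=\max_{f\in\mathcal U_n}\max_{\mathbf i}\operatorname{rank}_\epsilon T_f^{\mathbf i}.$$
The optimal size $P(n,\epsilon)$ of a shared basis is the least $p$ such that, for each $m$, some orthogonal projector $\Pi_m$ of rank at most $p$ satisfies
$$\|(I-\Pi_m)T_f^{\mathbf i}\|\le\epsilon\|T_f^{\mathbf i}\|\qquad\text{for all } f\in\mathcal U_n\text{ and all }\mathbf i\text{ of size }m.$$
Clearly $R\le P$. Our examples use the index set $\mathbf i_0=[n/4+1:n/2]$.

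**Theorem 2.1.** *In the regime (1.1), the following statements hold.*

*(a) $P(n,\epsilon)=(4/\pi^2+o(1))LE$.*

*(b) There is an absolute constant $c_0>0$ such that*
$$c_0\min\Big\{1,\frac LE\Big\}-o(1)\le1-\frac{R(n,\epsilon)}{P(n,\epsilon)}\le\min\Big\{\frac12,\frac{2L}E\Big\}+o(1).$$
*In particular, $R/P\to1$ if and only if $E/L\to\infty$.*

*(c) Uniformly in $f\in\mathcal U_n$ and $\mathbf i$,*
$$\int_0^E\operatorname{rank}_{e^{-t}}T_f^{\mathbf i}\,dt\le\Big(\frac1{\pi^2}+o(1)\Big)LE^2,$$
*with equality for $f(z)=1/z$ and $\mathbf i=\mathbf i_0$.*

By (a) and monotonicity, $\int_0^EP(n,e^{-t})\,dt=(2/\pi^2+o(1))LE^2$. Thus (c) says that, on average over tolerances, each block needs asymptotically at most half as many columns as a shared basis.

We use four classical facts.

1. Koebe's distortion and growth theorems [3]: if $\varphi$ is univalent on $\mathcal B(0,1)$ and $|z|=r$, then
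$$\frac{1-r}{(1+r)^3}\le\left|\frac{\varphi'(z)}{\varphi'(0)}\right|\le\frac{1+r}{(1-r)^3},\qquad\frac r{(1+r)^2}\le\left|\frac{\varphi(z)-\varphi(0)}{\varphi'(0)}\right|\le\frac r{(1-r)^2}.$$
2. The Noshiro–Warschawski theorem [3]: an analytic function with $\Re\varphi'>0$ on a convex domain is univalent.
3. Horn's inequality [4]: $\prod_{j\le k}\sigma_j(AB)\le\prod_{j\le k}\sigma_j(A)\sigma_j(B)$ for compact operators.
4. Hilbert's inequality: if $|A_{ij}|\le1/(i+j-1)$, then $\|A\|\le\pi$.

### 2.2. Bounding the function by the matrix

Let $\delta(z)$ be the distance from $z\in\Omega$ to $\partial\Omega$. Since $\delta(z)\ge(n\Re z-|z|^2)/n$, we have
$$\tfrac12\Re z\le\delta(z)\le\Re z\qquad\text{whenever }0<|z|^2\le\tfrac n2\Re z.\tag{2.1}$$
We call $\int|dz|/\delta(z)$ the *$\delta$-length* of a path, and we put
$$\mu(z)=\mu_f(z)=|f(z)|+\delta(z)|f'(z)|,\qquad H_f[s,S]=\big(f(i+j-1)\big)_{s\le i,j\le S}.$$

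**Lemma 2.2.** *Let $f\in\mathcal U_n$.*

*(i) If $|z-w|\le\delta(w)/2$, then $|f(z)-f(w)|\le C\delta(w)|f'(w)|$. Along a path of $\delta$-length $\lambda$, both $|f'|$ and $\mu$ change by a factor of at most $Ce^{C\lambda}$.*

*(ii) If $\tau,q$ are integers with $2\le q\le\delta(\tau)$, and $A=(f(\tau+i-j))_{1\le i,j\le q}$, then*
$$q|f(\tau)|+q^2|f'(\tau)|\le C\|A\|.$$

*Proof.* Koebe's theorems on $\mathcal B(w,\delta(w))$ give the first assertion of (i). They also give $|f'(z)|\asymp|f'(w)|$, and hence $\mu(z)\asymp\mu(w)$. A chain of $O(1+\lambda)$ such steps gives the second assertion.

For (ii), choose an absolute $\theta\in(0,1/2)$ such that $|f'(z)/f'(\tau)-1|\le1/2$ for $|z-\tau|\le\theta\delta(\tau)$. This is possible by (i) and Schwarz's lemma. Put $b=\lfloor\theta q/2\rfloor$.

If $b\ge1$, let $\alpha_0$ and $\alpha_1$ be the means of $f(\tau+i-j)$ and $f(\tau+b+i-j)$ over $1\le i,j\le b$. These are means over $b\times b$ submatrices, so $|\alpha_0|,|\alpha_1|\le\|A\|/b$. The claim follows from
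$$|\alpha_1-\alpha_0|\ge b|f'(\tau)|/2,\qquad|\alpha_0-f(\tau)|\le2b|f'(\tau)|.$$
If $b=0$, then $q\le C$, and the growth theorem gives $|f'(\tau)|\le4|f(\tau+1)-f(\tau)|\le8\|A\|$. ∎

Taking $\tau=q$ in (ii) and using (i) between integers, we obtain
$$x\mu(x)\le C\|H_f[1,m]\|\qquad(1\le x\le m,\quad2\le m\le n/2).\tag{2.2}$$

### 2.3. Reduction to two corners

**Lemma 2.3.** *Let $K\ge2$ be a power of two, let $m\ge8K$, and let $t\ge1$. There is a subspace $X\subset\mathbb C^m$ of dimension at most $C_Kt$, with orthogonal projector $\Pi_X$, such that for all $f\in\mathcal U_n$ and all $\mathbf i$ of size $m$,*
$$T_f^{\mathbf i}=A_1+A_2+G,\qquad\|(I-\Pi_X)G\|\le e^{-t}\|T_f^{\mathbf i}\|.$$
*Up to zero padding and column order, each $A_l$ is a matrix $H_g[1,m/K]$, where $g\in\mathcal U_n$ and $x\mu_g(x)\le C\|T_f^{\mathbf i}\|$ on $[1,m]$. The matrix $A_1$ occupies the first $m/K$ rows, and $A_2$ occupies the last $m/K$ rows in reverse order.*

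*Proof.* If $\mathbf i$ contains neither $1$ nor $n$, take the two corners of size $m/K$ adjacent to the diagonal block, with $g=f$. Otherwise there is one such corner, and for the second we take the corner containing $f(n-1)$, with $g(z)=f(n-z)$. In each case $H_g[1,m]$ is a submatrix of $T_f^{\mathbf i}$ up to ordering, so (2.2) bounds $\mu_g$.

Divide the remainder $G$ into square tiles of size $q=m/(4K)$. Each tile has entries $f(\tau\pm(i-j))$, where $\delta(\tau)/q$ is an integer that is at least 4. Each value of $\delta(\tau)$ occurs for at most $16K$ tiles.

On each tile, replace $f$ by its Taylor polynomial of degree less than $d$ at $\tau$. By Lemma 2.2, the error on the tile has norm at most
$$Cq^2|f'(\tau)|\big(2q/\delta(\tau)\big)^{d-1}\le C\|T_f^{\mathbf i}\|\big(2q/\delta(\tau)\big)^{d-1}.$$
For $d\ge3$, these errors sum to at most $CK2^{-d}\|T_f^{\mathbf i}\|$. Let $X$ consist of the vectors that are polynomials of degree less than $d$ on each of the $4K$ groups of rows, and take $d=\lceil C_Kt\rceil$. ∎

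## 3. The size of a shared basis

### 3.1. Accuracy of geometrically spaced proxy points

We compress a corner by placing proxy points in geometric progression on the negative real axis. The first estimate below is an instance of the rational interpolation approach of [8], with nodes of the type introduced by Newman [6]. The second uses analyticity in both variables, in the manner of [7].

**Proposition 3.1.** *For each $0<\beta<\pi^2/2$ there is a constant $K_\beta\ge4$ with the following property. Let $1\le s\le S\le n/K_\beta$ be integers, and put $\ell=\log(K_\beta S/s)$. For each $k\ge0$ there is an orthogonal projector $\Pi$ of rank at most $k$ such that, for all $f\in\mathcal U_n$ and all $a$ with $x\mu(x)\le a$ on $[s,S]$, the matrix $H=H_f[s,S]$ satisfies*
$$\|(I-\Pi)H\|\le C_\beta a\,e^{-\beta k/\ell},\tag{3.1}$$
$$\prod_{j\le k}\sigma_j(H)\le(C_\beta a)^ke^{-\beta k(k-1)/\ell}.\tag{3.2}$$

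*Proof.* Let $x_i=i-1/2$, and let $\eta=\eta(\beta)\le1/4$ be small. Put $K_\beta=4\eta^{-4}$, and let $\Gamma$ be the boundary of the convex trapezoid
$$D=\{z:\Re z\ge\eta|z|,\ \ \eta^2s/2\le\Re z\le S/\eta^2\}.$$
Estimate (2.1) holds on $D+D=2D$. Each $z\in2D$ is joined by a path of $\delta$-length at most $C_\eta$ to a point of $[s,S]$ comparable to $|z|$. Lemma 2.2 therefore gives
$$|f(\zeta+\omega)|\le\frac{C_\eta a}{|\zeta|+|\omega|}\qquad(\zeta,\omega\in\Gamma).$$

Cauchy's formula in both variables gives $H=UFU^T$. Here $F$ is the operator on $L^2(\Gamma)$ with kernel $f(\zeta+\omega)$, and
$$(U\varphi)_i=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\varphi(\zeta)}{\zeta-x_i}\,d\zeta.$$
We have $|\zeta-x_i|\ge c_\eta(|\zeta|+x_i)$ on $\Gamma$. Arc length on $\Gamma$ and counting measure on $\{x_i\}$ both give mass at most $Cr$ to $\mathcal B(0,r)$. Schur's test with weight $|z|^{-1/2}$ thus yields $\|U\|\le C_\eta$ and $\|F\|\le C_\eta a$.

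For $k\ge1$, define
$$h=\frac1k\log\frac{2S}{\eta^2s}\le\frac\ell k,\qquad s_j=\frac{\eta s}2e^{jh},\qquad B(z)=\prod_{j=0}^{k-1}\frac{z-s_j}{z+s_j}.$$
Suppose first that $h\le\eta$. We have
$$-\log|B(z)|=\sum_j\operatorname{artanh}\frac{2s_j\Re z}{|z|^2+s_j^2}.$$
The argument of artanh equals $\eta\operatorname{sech}\log(s_j/|z|)$ on the slanted sides of $\Gamma$. It is at most $2\eta e^{-jh}$ on the left side and at most $2\eta e^{-(k-j)h}$ on the right side. Hence $-\log|B|\le C\eta/h$ on $\Gamma$.

The function $\psi(u)=\log\coth(u/2)$ is decreasing, and $\int_0^\infty\psi=\pi^2/4$. Comparing sums with integrals on both sides of $x_i$ gives
$$-\log|B(x_i)|=\sum_j\psi\big(|\log(x_i/s_j)|\big)\ge\frac2h\int_\eta^{\log(1/\eta)}\psi(u)\,du.$$
For $\eta$ small enough, it follows that $|B(x_i)/B(\zeta)|\le e^{-\beta/h}$ on $\Gamma$. Now write
$$\frac1{\zeta-x}=\frac{1-B(x)/B(\zeta)}{\zeta-x}+\frac{B(x)}{B(\zeta)}\,\frac1{\zeta-x}.$$
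As a function of $x$, the first term is a linear combination of the functions $1/(x+s_j)$. Let $\Pi$ project onto the span of the $k$ vectors $(1/(x_i+s_j))_i$. Then
$$\sigma_{k+1}(U)\le\|(I-\Pi)U\|\le C_\beta e^{-\beta k/\ell}.$$
If $k=0$ or $h>\eta$, this holds with $\Pi=0$ after enlarging $C_\beta$. Estimate (3.1) follows, and Horn's inequality for $UFU^T$ gives (3.2). ∎

Under the same hypotheses, (3.1) implies
$$N(H,t)\le\frac\ell\beta(t+\log a+C_\beta)_++1,\tag{3.3}$$
while (3.2) implies
$$\int_{-\infty}^tN(H,u)\,du=\max_k\log\prod_{j\le k}e^t\sigma_j(H)\le\frac\ell{4\beta}(t+\log a+C_\beta)_+^2.\tag{3.4}$$

**Corollary 3.2.** *For all $n\ge2$ and $E\ge1$, we have $P(n,\epsilon)\le CLE$. Moreover, the upper bounds in Theorem 2.1(a) and (c) hold.*

*Proof.* Fix $\beta$ and a power of two $K\ge K_\beta$. For $m<8K$, take $\Pi_m=I$. Otherwise apply Lemma 2.3 with $t=E+2$, and apply Proposition 3.1 to both corners, for which $\ell\le L$. Projecting onto the sum of $X$ and the two corner spaces gives
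$$P\le2L(E+C_\beta)/\beta+C_\beta E.$$
If $\|T_f^{\mathbf i}\|=1$ and $0\le u\le E$, the same decomposition gives
$$N(T_f^{\mathbf i},u)\le N(A_1,u+2)+N(A_2,u+2)+C_\beta E.\tag{3.5}$$
By (3.4), the integral over $[0,E]$ is at most $L(E+C_\beta)^2/(2\beta)+C_\beta E^2$. Take $\beta=1$ for the first assertion, and let $\beta\uparrow\pi^2/2$ for the others. ∎

### 3.2. Lower bounds from an alternating exponential sum

We next construct a block with many singular values above the tolerance. Let $1/E\le h\le1$ and $\lambda_j=\frac12e^{-jh}$. Let $k$ be the largest integer with $\lambda_k\ge(E+L)^2/n$, so that $k=(1+o(1))L/h$. Define
$$q_j=\frac{1-\lambda_j}{1+\lambda_j}=e^{-\nu_j},\qquad g(z)=\sum_{j=1}^k(-1)^j(1-q_j^2)\,q_j^{z-1}.\tag{3.6}$$
Here $\nu_j\asymp1-q_j^2\asymp\lambda_j$, and each interval $[x,2x]$ contains at most $C/h$ of the $\nu_j$.

**Lemma 3.3.** *For large $n$, we have $\sigma_{2k}(T_g^{\mathbf i_0})\ge e^{-\pi^2/(2h)}$.*

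*Proof.* The infinite Hankel matrix of $g$ is $V\Sigma V^T$, where $V_{ij}=(1-q_j^2)^{1/2}q_j^{i-1}$ and $\Sigma=\operatorname{diag}((-1)^j)$. The Gram matrix $G=V^TV$ has entries $\operatorname{sech}((j-l)h/2)$. By Poisson summation, it is the $k\times k$ Toeplitz matrix $\mathcal T(w)$ with symbol
$$w(\vartheta)=\frac{2\pi}h\sum_{p\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi p)}h\ge\frac{2\pi}he^{-\pi|\vartheta|/h}\qquad(|\vartheta|\le\pi).$$
Thus $w(\vartheta)w(\vartheta+\pi)\ge\rho^2$, where $\rho=(2\pi/h)e^{-\pi^2/(2h)}$. It follows that
$$\Sigma G\Sigma=\mathcal T(w(\cdot+\pi))\succeq\rho^2\mathcal T(1/w)\succeq\rho^2G^{-1}.$$
The last step takes a Schur complement in the block matrix generated by the positive semidefinite symbol $\left(\begin{smallmatrix}w&1\\1&1/w\end{smallmatrix}\right)$. Therefore $(G^{1/2}\Sigma G^{1/2})^2\succeq\rho^2I$, and all $k$ nonzero singular values of $V\Sigma V^T$ are at least $\rho$.

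Now replace $g(t)$ by zero for $t>n/8$. This changes both the infinite Hankel matrix and $T_g^{\mathbf i_0}$ in norm by at most
$$2\sum_{t>n/8}t|g(t)|\le Ckn^2e^{-(E+L)^2/4}=o(\rho).$$
After this change, the block row consists of two copies of the truncated Hankel matrix in disjoint rows and columns. ∎

The function $g$ is made univalent by adding a dominant function. Adding $z$ costs a factor $n^2$ in relative accuracy. Adding $1/z$ avoids that loss, but then it is the difference of two admissible blocks that has large rank.

**Proposition 3.4.** *In the regime (1.1),*
$$R\ge\frac4{\pi^2}L(E-2L)-o(LE),\qquad P\ge\Big(\frac4{\pi^2}-o(1)\Big)LE.$$

*Proof.* Fix a small $\theta>0$, which will tend to zero at the end.

For the first bound, we may assume $E-2L\ge2\theta E$. Choose $\pi^2/(2h)=(1-\theta)E-2L$. On the right half-plane, $|g|+|g'|\le C/h$. Hence $f(z)=z+chg(z)$ has $\Re f'>0$ for small $c$, so $f$ is univalent. Also $\|T_f^{\mathbf i_0}\|\le Cn^2$, and the term $z$ contributes rank at most two. For large $n$, Lemma 3.3 gives
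$$\sigma_{2k-2}(T_f^{\mathbf i_0})\ge ch\,n^2e^{-(1-\theta)E}>\epsilon\|T_f^{\mathbf i_0}\|.$$
Thus $R\ge2k-2$.

For the second bound, choose $\pi^2/(2h)=(1-\theta)E$, and put
$$d=\lceil E\rceil,\qquad\chi(w)=\Big(1-\Big(\frac w{w+d^2}\Big)^d\Big)^3.$$
Using $|1-u^d|\le d|1-u|$ for $|u|\le1$, we obtain
$$|\chi(w)|+|\chi'(w)|\le Cd^9(1+|w|)^{-3}\qquad(\Re w>0).$$
For $w>0$, we also have $e^{-w/2}|1-\chi(w)|\le3e^{-w/2}(w/d^2)^d\le3d^{-d}$.

Form $\tilde g$ by multiplying the $j$th term of $g$ by $\chi(\nu_jz)$. Summing over $j$ gives, for $t>0$ and $\Re z>0$,
$$|g(t)-\tilde g(t)|\le\frac{Cd^{-d}}{ht},\qquad|z\tilde g(z)|+|z^2\tilde g'(z)|\le\frac{Cd^9}h.$$
By Hilbert's inequality and Lemma 3.3, $\sigma_{2k}(T_{\tilde g}^{\mathbf i_0})\ge\frac12e^{-(1-\theta)E}$.

For small $c$, the function $f(z)=1/z+chd^{-9}\tilde g(z)$ is univalent on the right half-plane, because its derivative with respect to $1/z$ has positive real part. The blocks of $f$ and of $1/z$ have norm at most $C$. A projector $\Pi$ that serves both must satisfy
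$$\|(I-\Pi)T_{\tilde g}^{\mathbf i_0}\|\le Cd^9\epsilon/h<\sigma_{2k}(T_{\tilde g}^{\mathbf i_0}).$$
Its rank is therefore at least $2k$. ∎

This completes the proof of Theorem 2.1(a).

### 3.3. The Cauchy kernel

The constant in the next lemma is the one in Widom's law [9]. We include a proof because our threshold varies with $n$.

**Lemma 3.5.** *For $f(z)=1/z$ and $\mathbf i=\mathbf i_0$, equality holds in Theorem 2.1(c), and $\operatorname{rank}_\epsilon T_f^{\mathbf i_0}=(2/\pi^2+o(1))LE$.*

*Proof.* Apply Lemma 2.3 with $t=E+3$ and a fixed $K\ge K_1$. The corners are copies of the Hilbert matrix $H$ of order $n/(4K)$, in disjoint rows and columns. Since $\|T_f^{\mathbf i_0}\|\le2\pi$,
$$\operatorname{rank}_{e^{-u}}T_f^{\mathbf i_0}\ge2N(H,u-3)-CE\qquad(0\le u\le E).$$

Put $h=\pi^2/E$ and fix a small $\theta>0$. The index range of $H$ contains $k=(1+o(1))L/h$ of the cells
$$\{i:E^2e^{jh}\le i-\tfrac12\le E^2e^{(j+\theta)h}\},\qquad j=1,2,\dots.$$
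On each cell, $\sum1/(2i-1)\ge c\theta h$. Choose one point $\xi_j=i_j-1/2$ from each cell. By Cauchy's determinant formula, the corresponding principal minor is
$$\prod_j\frac1{2\xi_j}\exp\Big(-2\sum_{j<l}\psi\big(\log(\xi_l/\xi_j)\big)\Big)\ge e^{-kE/(2-2\theta)}\prod_j\frac1{2\xi_j},$$
since $\log(\xi_l/\xi_j)\ge(l-j)(1-\theta)h$. Summing over the choices gives
$$\det(I+e^EH)\ge(c\theta h)^k\,e^{kE-kE/(2-2\theta)}.$$
On the other hand, (3.3) and $\|H\|\le\pi$ give
$$\log\det(I+e^EH)=\int_{\mathbb R}\frac{N(H,u)}{1+e^{u-E}}\,du\le\int_0^EN(H,u-3)\,du+O(LE).$$
Letting $\theta\to0$ shows that the last integral is at least $(1-o(1))LE^2/(2\pi^2)$. This proves equality in (c). The rank formula follows by applying that equality at $E$ and $(1\pm\theta)E$ and using monotonicity of the rank. ∎

Proposition 3.4 and Lemma 3.5 prove the right-hand inequality in Theorem 2.1(b).

## 4. Rank reduction from univalence

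### 4.1. Growth forces many large singular values

The upper bounds so far use univalence only through Koebe's theorems. We now also use the fact that $\iint|f'|^2$ is the area of an image. Combining this fact with the Cauchy–Schwarz inequality on Taylor coefficients is a classical device going back to Fejér. We convert the resulting estimates into a rank bound through the standard inequality $|\operatorname{tr}A|^2\le\operatorname{rank}(A)\|A\|_F^2$.

**Proposition 4.1.** *There are absolute constants $c_1>0$, $C_1\ge1$, and $W_0$ with the following property. Let $f\in\mathcal U_n$, let $s<S$ be integers, and put $W=\log(S/s)$. Suppose that $W\ge W_0$, $s\ge W^2$, $S\le n/W^3$, and*
$$e^{-W/2}\le x\mu(x)\le1\qquad(s\le x\le S).$$
*Then $N(H_f[s,S],C_1W)\ge c_1W^2$.*

*Proof.* Put $k=\lceil W\rceil$ and $\kappa=10^{-4}$. The constant $W_0$ is chosen last. All points at which we evaluate $f$ satisfy $|z|\le Ck\Re z$ and $|z|\le CkS$, so $\delta(z)\asymp\Re z$ by (2.1).

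**Step 1: scales at which $f$ grows.** For $ks\le x\le S/8$, define
$$M(x)=\max\{\mu(z):x/k\le\Re z\le S,\ |\Im z|\le\kappa k\Re z\},$$
$$Q(x)=\{z:x/(8k)\le\Re z\le8x,\ |\Im z|\le8x\}.$$
The function $M$ is nonincreasing. A point $z$ of the region defining $M(x)$ is joined to $\Re z$ by a path of $\delta$-length $O(\log k)$: move right to real part $k\Re z$, then vertically to the axis, then left. Together with $M(x)\ge\mu(x)$, this gives
$$e^{-W/2}\le xM(x)\le Ck^C.\tag{4.1}$$
Each point of $Q(x)$ is joined to the region defining $M(x)$ by a horizontal path of bounded $\delta$-length. Thus $|f|\le CM(x)$ on $Q(x)$, and injectivity gives
$$\iint_{Q(x)}|f'|^2=\operatorname{area}f(Q(x))\le CM(x)^2.\tag{4.2}$$

Consider the scales $x=2^jks$ with $j\ge0$ and $2x\le S/8$. Let $z_x$ attain $M(x)$, and put $y_x=\Im z_x$. If $M(x)>M(2x)$, then $\Re z_x<2x/k$. Moving horizontally to real part $2x/k$ then gives
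$$M(x)\le CM(2x),\qquad M(x)\le M(2x)+C(x/k)|f'(z_x)|.$$
The numbers $\log(M(x)/M(2x))$ therefore lie in $[0,C]$. There are at most $2W$ of them, and by (4.1) their sum is at least $W/2-C\log k$. Hence at least $cW$ of them exceed $1/10$.

Keeping every fourth such scale, we obtain a set $\mathcal X$ of $J\asymp W$ scales, any two of which differ by a factor of at least 16. For $x\in\mathcal X$,
$$|f'(z_x)|\ge\frac{ckM(x)}x,\qquad\frac xk\le\Re z_x\le\frac{2x}k,\qquad|y_x|\le2\kappa x.\tag{4.3}$$

**Step 2: Taylor coefficients.** Put $a_p(\zeta)=f^{(p)}(\zeta)(\Re\zeta)^p/p!$ and $r=1-1/(4k)$. If $x/2\le\Re\zeta\le2x$ and $|\Im\zeta|\le x$, then $\mathcal B(\zeta,r\Re\zeta)\subset Q(x)$. By (4.2),
$$\sum_{p\ge1}p|a_p(\zeta)|^2r^{2p}\le CM(x)^2.\tag{4.4}$$

Let $x\in\mathcal X$, $x\le u\le2x$, and $\zeta=u+\mathrm iy_x$. Then $|z_x-\zeta|/u\le1-1/(2k)\le r^2$. Expanding $f'(z_x)$ about $\zeta$ and using (4.3), we find
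$$\sum_{p\ge1}p|a_p(\zeta)|r^{2p}\ge ckM(x).$$
Let $\mathcal P$ be the set of integers in $[k/b,bk]$, where $b\ge1$. By (4.4) and Cauchy–Schwarz, the terms with $p\notin\mathcal P$ contribute at most $CkM(x)(b^{-2}+be^{-b/2})^{1/2}$. Fixing a sufficiently large absolute $b$, we obtain
$$\sum_{p\in\mathcal P}|a_p(u+\mathrm iy_x)|\ge cM(x).\tag{4.5}$$

For an upper bound, let $\zeta=u+\mathrm iy$ with $|y|\le x$. The integral of $|f'|^2$ over the annulus $r^2u\le|z-\zeta|\le ru$ equals
$$\pi\sum_pp|a_p(\zeta)|^2(r^{2p}-r^{4p})\ge ck\sum_{p\in\mathcal P}|a_p(\zeta)|^2.$$
For fixed $z$ and $u$, membership in this annulus confines $(y-\Im z)^2$ to an interval of length at most $u^2/(2k)$. The admissible values of $y$ thus have measure at most $Cx/\sqrt k$. Fubini's theorem and (4.2) yield
$$\sum_{p\in\mathcal P}\int_{-x}^x|a_p(u+\mathrm iy)|^2\,dy\le Cxk^{-3/2}M(x)^2.\tag{4.6}$$

Define
$$\alpha_p=\sum_{x\in\mathcal X}\frac k{xM(x)}\int_x^{2x}|a_p(u+\mathrm iy_x)|\,du,\qquad\gamma_p=\sum_{x\in\mathcal X}\frac{k^2}{x^2M(x)^2}\int_x^{2x}\!\!\int_{-x}^x|a_p(u+\mathrm iy)|^2\,dy\,du.$$
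By (4.5) and (4.6), $\sum_{\mathcal P}\alpha_p\ge ckJ$ and $\sum_{\mathcal P}(J+\sqrt k\,\gamma_p)\le CkJ$. We may therefore fix $p\in\mathcal P$ with
$$\alpha_p\ge c(J+\sqrt k\,\gamma_p).\tag{4.7}$$

**Step 3: a kernel with a large diagonal.** For $x\in\mathcal X$, give the rectangle $Z_x=[x,2x]+\mathrm i[-\kappa x,\kappa x]$ its uniform probability measure. Let $Z$ be the union of these disjoint rectangles, so $Z$ has mass $J$. For $z\in Z_x$ and $w\in Z_{x'}$, write
$$u=\Re z,\qquad v=\Re w,\qquad\zeta_z=z/2,\qquad\omega_w=\bar w/2+\mathrm iy_{x'},$$
and define
$$\Phi(z,w)=\frac{k(uv)^{p/2}f^{(p)}(\zeta_z+\omega_w)}{p!\sqrt{M(x)M(x')}}=\frac{k\,a_p(\zeta_z+\omega_w)}{\sqrt{M(x)M(x')}}\Big(\frac{2\sqrt{uv}}{u+v}\Big)^p.$$

If $x=x'$, the square of the last factor is at most $\exp(-p(u-v)^2/(16x^2))$. Its integral in $u-v$ is at most $Cx/\sqrt k$. Changing to sum and difference variables shows that these pairs contribute at most $Ck^{-1/2}\gamma_p$ to $\iint|\Phi|^2$.

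If $x$ and $x'$ differ by a factor $2^j$ with $j\ge4$, then $2\sqrt{uv}/(u+v)\le2^{-j/8}$. Estimate (4.4) at the larger scale and the monotonicity of $M$ give $|\Phi|\le Ck2^{-jp/8}$. These pairs contribute at most $J/k$ for large $W$.

Since $\zeta_z+\omega_z=u+\mathrm iy_x$, we conclude from (4.7) that
$$\int_Z|\Phi(z,z)|=\alpha_p\ge cJ,\qquad\iint_{Z\times Z}|\Phi|^2\le\frac{C\alpha_p}k.\tag{4.8}$$

**Step 4: recovering the kernel from the matrix.** Let $H=H_f[s,S]$ and $\varrho=N(H,C_1W)$. Choose $H'$ of rank $\varrho$ with $\|H-H'\|\le e^{-C_1W}$. Put $d=\lceil C_2W\rceil$, where $C_2$ and $C_1$ are fixed below.

Call $\zeta$ *admissible* if $\xi=\Re\zeta\in[ks/3,S/4]$ and $|\Im\zeta|\le8\kappa\xi$. For such a point, put $h=\lfloor\kappa\xi/d\rfloor\ge1$. For each $l\in[1:h]$, take the Lagrange weights for evaluation at $\zeta$ from the nodes
$$\lfloor\xi\rfloor+l-\tfrac12+jh,\qquad0\le j<d.$$
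These nodes lie within $\kappa\xi$ of $\xi$ and within $9\kappa\xi\le18dh$ of $\zeta$. The absolute values of the weights therefore sum to at most $(36d)^{d-1}/(d-1)!\le100^d$.

Average over $l$ to obtain a vector $\mathbf b(\zeta)$ indexed by $[s:S]$, where index $i$ corresponds to the node $i-1/2$. The $h$ node sets are disjoint, so
$$\|\mathbf b(\zeta)\|_1\le100^d,\qquad\|\mathbf b(\zeta)\|_2\le C\,100^d\sqrt{d/\xi}.$$
By Hermite's remainder formula, this rule has error at most $C(20\kappa)^d$ on analytic functions bounded by one in $\mathcal B(\xi,\xi/2)$.

Let $\omega$ also be admissible, with real part $\xi'$. Lemma 2.2 gives $|f|\le C/(\xi+\xi')$ on $\mathcal B(\xi+\xi',(\xi+\xi')/2)$. Applying the rule in each variable, we get
$$|f(\zeta+\omega)-\mathbf b(\zeta)^TH'\mathbf b(\omega)|\le\frac C{\sqrt{\xi\xi'}}\big(5^{-d}+d\,10^{4d}e^{-C_1W}\big).\tag{4.9}$$

Write $f^{(p)}(\zeta+\omega)=\partial_\zeta^{\lfloor p/2\rfloor}\partial_\omega^{\lceil p/2\rceil}f(\zeta+\omega)$. Express $\Phi$ by Cauchy's formula on the circles $|\zeta-\zeta_z|=\kappa u$ and $|\omega-\omega_w|=\kappa v$, whose points are admissible. Replacing $f(\zeta+\omega)$ by $\mathbf b(\zeta)^TH'\mathbf b(\omega)$ produces a kernel $\Psi$. It is a sum of $\varrho$ products of bounded measurable functions of $z$ and of $w$.

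The powers of $u$ and $v$ cancel up to a factor of at most $e^{W/2}$. Hence (4.1) and (4.9) give
$$\sup|\Phi-\Psi|\le Ck\,e^W\kappa^{-bk}\big(5^{-d}+d\,10^{4d}e^{-C_1W}\big).$$
Choose $C_2$ and then $C_1$ so that this is at most $W^{-2}$. By (4.8),
$$\int_Z|\Psi(z,z)|\ge\frac{\alpha_p}2,\qquad\iint_{Z\times Z}|\Psi|^2\le\frac{C\alpha_p}k.$$
Multiply $\Psi$ by a unimodular function of $z$ to make its diagonal nonnegative. The trace inequality then gives $(\alpha_p/2)^2\le C\varrho\,\alpha_p/k$. Thus $\varrho\ge ck\alpha_p\ge c_1W^2$. ∎

### 4.2. The resulting bound on the HSS rank

The following corollary, together with part (a), gives the left-hand inequality in Theorem 2.1(b). It completes the proof of the theorem.

**Corollary 4.2.** *In the regime (1.1), there is an absolute $c>0$ such that*
$$R(n,\epsilon)\le\frac4{\pi^2}LE-cL\min\{L,E\}+o(LE).$$

*Proof.* Fix $4\le\beta<\pi^2/2$ and a power of two $K\ge K_\beta$. By (3.5) and rescaling, it suffices to prove
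$$N(H,t)\le\frac{LE}\beta-cL\min\{L,E\}+o(LE)\tag{4.10}$$
for $H=H_f[1,m/K]$, where $x\mu(x)\le1$ on $[1,m]$ and $t=E+O(1)$. The constant $c$ must be independent of $\beta$, so that we can then let $\beta\uparrow\pi^2/2$. If $\log m\le L/2$, this follows from (3.3). Assume that $\log m>L/2$.

*Partition.* Put $W_*=\min\{L/10,E/(4C_1)\}$, which tends to infinity. Cut the index range after $b_0=\lceil L^3\rceil$ and after $b_{j+1}=\lceil e^{W_*}b_j\rceil$, for as long as these numbers are at most $m/L^4$. This produces at least $L/(3W_*)$ windows $[s:S]=[b_j+1:b_{j+1}]$ and two leftover intervals. Each window has $W=\log(S/s)=W_*+o(1)$ and satisfies the size conditions of Proposition 4.1.

Call a window *large* if $x\mu(x)\ge e^{-W/2}$ throughout it. By Lemma 2.2(i), every other window contains a subinterval $[s':S']$ with $\log(S'/s')\ge cW$ on which $x\mu(x)\le e^{-W/4}$. Split such a window into this subinterval and at most two others. The resulting partition has $O(L/W_*)$ pieces. Their parameters $\ell$ from Proposition 3.1 sum to at most $(1+o(1))L$.

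*Coupling between pieces.* For a piece $[b+1:b']$ with $b\ge1$, consider the rectangle $[1:b]\times[b+1:b']$. Expand $f(i+j-1)$ about $\tau=j+(b-1)/2$ in powers of $i-(b+1)/2$. Since $|i-(b+1)/2|\le\tau/3$ and $\tau\le m$, truncation after $d$ terms has rank at most $d$ and entrywise error at most $C(2/3)^d/(i+j-1)$.

Do this for all these rectangles and their transposes, with $d=\lceil CE\rceil$. Hilbert's inequality bounds the total error by $e^{-t-1}$, and the total rank is $O(EL/W_*)=o(LE)$. With $t'=t+1$, we obtain
$$N(H,t)\le\sum_{\text{pieces }[s:S]}N(H_f[s,S],t')+o(LE).$$

*Savings.* By (3.3), each term is at most $\ell(E+C_\beta)/\beta$. On a subinterval where $x\mu(x)\le e^{-W/4}$, the same estimate saves $\ell W/(4\beta)\ge cW^2$.

For a large window, let $k=N(H_f[s,S],t')$. By Proposition 4.1, some $\varrho\ge c_1W^2$ of these $k$ singular values exceed $e^{-C_1W}\ge e^{-t'/2}$. Thus (3.2) gives
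$$e^{-kt'+\varrho t'/2}\le C_\beta^ke^{-\beta k(k-1)/\ell}.$$
For large $n$, (3.3) also gives $k\le\ell t'$. Taking logarithms and dividing by $k$, we find
$$k\le\frac\ell\beta(E+C_\beta)-\frac\varrho{2\beta}.$$
Every window therefore saves at least $cW_*^2$. The total saving is at least $cLW_*$, which proves (4.10). ∎

## 5. Discussion and extensions

In [5], univalence is used to control the growth of $f$. The following example shows that growth bounds alone cannot give Corollary 4.2.

**Example 1.** Fix a small $\theta>0$, take $g$ from (3.6) with $\pi^2/(2h)=(1-\theta)E$, and put $f=1/n+chg$ with $c$ small. Since $|g(z)|\le C/(h\Re z)$, we have $|f(z)|\le2/\Re z$ on $\Omega$ and $\|T_f^{\mathbf i_0}\|\asymp1$. Thus $f$ obeys the growth bounds used in Proposition 3.1. Nevertheless, Lemma 3.3 gives
$$\operatorname{rank}_\epsilon T_f^{\mathbf i_0}\ge2k-1=(1-\theta-o(1))\frac4{\pi^2}LE$$
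throughout the regime (1.1), including when $E=O(L)$.

Theorem 2.1 also holds for nonsymmetric Toeplitz matrices whose two triangles are generated by different members of $\mathcal U_n$. Indeed, Lemma 2.3 treats the triangles separately, and the symmetric examples still give the lower bounds.

Our estimates are blockwise, as is the definition of numerical HSS rank in [5]. They do not address the error accumulated by a nested HSS construction. The constant $c_0$ produced by the proof is very small, so the lower bound on the saving is an asymptotic statement.

Finally, suppose that $E/L\to\tau<\infty$. Every limit point of $R/P$ then lies between $\max\{1/2,1-2/\tau\}$ and $1-c_0\min\{1,1/\tau\}$, with $1/0=\infty$. For $\tau>4$, some univalent functions therefore have asymptotically larger rank than the Cauchy block of Lemma 3.5. We have not determined whether $R/P$ has a limit for finite $\tau$, or whether that block is extremal for small $\tau$.
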